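# Tight bounds on compression with a separate dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

A string over an unknown alphabet can be split into its dictionary and its pattern. Jevtić, Orlitsky and Santhanam showed that the worst-case redundancy of length-$n$ i.i.d. patterns is at least $R_n^-=\frac32n^{1/3}-\frac13\ln n+O(1)$ nats. Their argument applies to every *complement* of the dictionary: any function that reveals the number of distinct symbols and, together with the dictionary, determines the string. We show how far the bound can be improved in this generality, for large $n$. Over alphabets of size between $n$ and $\exp(n^{1/5})$, the best complement has redundancy $R_n^-+o(1)$. Over a countably infinite alphabet, it exceeds $R_n^-$ by between $0.01$ and $1$ nat. In both settings the least expected redundancy is $(\frac32e^{-1/3}+o(1))n^{1/3}$. In both, every sequential complement, including the pattern, has worst-case redundancy at least $(\frac32+c)n^{1/3}$ for an absolute constant $c>0$.

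## 1 Introduction

A code designed without knowledge of the source is longer than one designed with it. The smallest excess that can be guaranteed over a class of sources is the *redundancy* of the class. For i.i.d. strings over an infinite alphabet it is infinite [1].

One remedy [2, 3] is to send separately the *dictionary*, which lists the distinct symbols in order of first appearance. The rest of the string is described by its *pattern*, in which each symbol is replaced by its position in the dictionary. Thus "mississippi" has dictionary (m, i, s, p) and pattern 12332332442.

Orlitsky, Santhanam and Zhang [3] proved that patterns have worst-case redundancy $O(\sqrt n)$. Jevtić, Orlitsky and Santhanam [4] obtained a lower bound by keeping a single string of each pattern. They evaluated it as

$$R_n^-=\tfrac32n^{1/3}-\tfrac13\ln n-\tfrac23-\tfrac12\ln3+o(1).\tag{1}$$

Here and below, information is measured in nats. To our knowledge, (1) is the best published worst-case lower bound. Shamir [5], Garivier [6], and Acharya, Das and Orlitsky [7] gave lower bounds for expected redundancy. Acharya et al. [8] showed that both redundancies are $n^{1/3}$ up to logarithmic factors.

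The pattern is not the only way to complete the dictionary. Orlitsky and Santhanam [9] also studied *shapes*, which retain the alphabetical order of the symbols, and found that their redundancy is linear. We consider all *complements*, the functions that reveal the number of distinct symbols and determine the string once the dictionary is known. The argument of [4] holds for each of them. Let $\hat R^*(n,k)$ and $\bar R^*(n,k)$ be the least worst-case and expected redundancies of a complement over an alphabet of size $k$.

In Theorem 8 we construct a complement that meets (1). For large $n$,

$$0\le \hat R^*(n,k)-R_n^-\le e^{-n^{1/9}}\qquad\text{if } n\le k\le \exp(n^{1/5}).$$

So all four terms of (1) are exact in this range. For an infinite alphabet the constant term can be raised, but the first two terms cannot. Theorems 8 and 9 give, for large $n$,

$$0.01\le \hat R^*(n,\infty)-R_n^-\le1 .$$

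In Theorem 10 we find the average-case counterpart of the leading term,

$$\bar R^*(n,k)=\big(\tfrac32e^{-1/3}+o(1)\big)n^{1/3}\qquad\text{if } n\le k\le\infty .$$

Our complements read the whole string before producing output. Theorem 12 shows that, for $k\ge n$, no complement that works symbol by symbol attains the worst-case coefficient $\frac32$. In particular, the leading term of (1) is not tight for patterns, and patterns are not the complement of least redundancy.

It was already known that $R_n^-$ is the minimax regret of pattern codes measured against the probability of a single string, the "modified redundancy" of [5]. Here the benchmark is the full probability of the object being coded. Equivalently, we minimize the maximal leakage [10] of the complement about the source. We do not claim that our complements are efficiently computable, or that their descriptions are shorter than those of patterns.

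The constructions permute the patterns in a way that depends on the dictionary. Treating a code with decoder side information as a coloring goes back to Witsenhausen [11]. Our random coloring is a form of the hashing used in privacy amplification [12], and our deterministic coloring uses Lovász's local-improvement argument [13].

## 2 Complements and their redundancy

We fix notation and restate the argument of [4] for complements.

Let $[k]=\{1,\dots,k\}$ and $[\infty]=\{1,2,\dots\}$. A string $x\in[k]^n$ has dictionary $D(x)$, pattern $\Psi(x)$, and $m=m(x)$ distinct symbols, with multiplicities $\mu_1,\dots,\mu_m$. Its largest i.i.d. probability,

$$w(x)=\prod_{i=1}^m(\mu_i/n)^{\mu_i},$$

depends only on its pattern. With $\Psi^n$ the set of length-$n$ patterns, define

$$g(n)=\sum_{\psi\in\Psi^n}w(\psi),\qquad R_n^-=\ln g(n).$$

Expansion (1) for this quantity is Theorem 10 of [4].

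A map $f$ on $[k]^n$ is a *complement* if $f(x)$ determines $m(x)$ and the pair $(f(x),D(x))$ determines $x$. The first requirement does not affect leading terms, since appending $m(x)$ costs at most $\ln n$.

A complement is *sequential* if $f(x)=(y_1,\dots,y_n)$, where each $y_t$ depends only on the prefix $x^t$, and $x^t$ is determined by $y^t$ and $D(x)$. The $y_t$ may range over any sets. The pattern is sequential. For $n=3$, exchanging the patterns 112 and 121 whenever the dictionary is decreasing gives a complement that is not.

For a distribution $p$ on $[k]$ and a set $E$ of strings, let $p(E)$ be the i.i.d. probability of $E$, and let $\hat p(E)=\sup_pp(E)$. We identify each value $y$ of $f$ with its preimage. The worst-case and expected redundancies are

$$\hat R(f)=\inf_q\sup_{p,y}\ln\frac{p(y)}{q(y)}=\ln\sum_y\hat p(y),\qquad \bar R(f)=\inf_q\sup_p\sum_yp(y)\ln\frac{p(y)}{q(y)},$$

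where the sum formula for $\hat R$ is Shtarkov's [14]. Their infima over complements are $\hat R^*(n,k)$ and $\bar R^*(n,k)$. Both are nondecreasing in $k$.

**Lemma 1.** If $k\ge n$, then $\hat R^*(n,k)\ge R_n^-$.

**Proof** Each pattern $\psi$ is itself a string in $[k]^n$, with dictionary $(1,\dots,m)$. Two patterns with the same value of $f$ have the same $m$, hence the same dictionary, and so they coincide. Finally, $\hat p(f(\psi))\ge w(\psi)$. □

For a pattern $\psi$ with $m$ symbols and a permutation $\sigma$ of $[m]$, the *shape* $[\sigma,\psi]$ is the set of strings in $[\infty]^n$ that have pattern $\psi$ and whose dictionary has relative order $\sigma$. If $\mu$ lists the multiplicities in alphabetical order, the shape has probability

$$M_\mu(p)=\sum_{a_1<\dots<a_m}\prod_ip_{a_i}^{\mu_i}.$$

Throughout, $n$ is sufficiently large. We use Gibbs' inequality in the form

$$\ln\sum_zF(z)\ge H(Z)+E\ln F(Z),\tag{2}$$

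valid for any $F\ge0$ and any random variable $Z$ with finitely many values.

## 3 Weighted generating functions

We use the generating function of [4] to identify the patterns that dominate $g(n)$.

Put $b_\mu=\mu^\mu e^{-\mu}/\mu!$. Then

$$\frac1{e\sqrt\mu}\le b_\mu\le\frac1{\sqrt{2\pi\mu}},\qquad \sum_{\mu\ge1}b_\mu e^{-s\mu}\le\frac1{\sqrt{2s}},\qquad\sum_{\mu\ge1}\frac{b_\mu}\mu=1.\tag{3}$$

These follow from Stirling's bounds, comparison with an integral, and the value of the tree function at $1/e$.

The strings, or the shapes, with a given multiplicity vector $\mu$ have total weight

$$\binom n{\mu_1,\dots,\mu_m}\prod_i(\mu_i/n)^{\mu_i}=b_n^{-1}\prod_ib_{\mu_i}.\tag{4}$$

For a positive sequence $\eta$, let $w_\eta(\psi)=w(\psi)\prod_i\eta_{\mu_i}$, extended additively to sets of patterns. Summing (4) and dividing by the $m!$ labelings gives

$$b_n\,w_\eta(\Psi^n)=[z^n]\exp\sum_{\mu\ge1}\eta_\mu b_\mu z^\mu.\tag{5}$$

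In particular, $G(z)=\exp\sum b_\mu z^\mu$ has coefficients $c_n=b_ng(n)$. By (1), $\max_{j\le n}c_j\sim c_n$. Hence, uniformly over series $F$ with nonnegative coefficients,

$$[z^n]F(z)G(z)\le(1+o(1))F(1)\,c_n.\tag{6}$$

**Lemma 2.** If $\eta_\mu\to\bar\eta>0$, then $\ln w_\eta(\Psi^n)\le(\frac32\bar\eta^{2/3}+o(1))n^{1/3}$.

**Proof** Evaluate (5) at $z=e^{-s}$. By (3), as $s\to0$ the coefficient is at most $\exp(sn+(\bar\eta+o(1))/\sqrt{2s})$. Take $s=\frac12(\bar\eta/n)^{2/3}$. □

Set $\gamma_1=e$ and $\gamma_\mu=e^{1/(2\mu)}$ for $\mu\ge2$, and write $W=w_\gamma$. Call a pattern *typical* if $m\le2n^{1/3}$ and fewer than $n^{1/8}$ of its symbols have multiplicity at most $6n^{1/5}$.

**Lemma 3.**

(a) $W(\Psi^n)\le e^{0.995}g(n)$.

(b) For fixed $\delta\in(0,1)$, the patterns with $|m-n^{1/3}|\ge\delta n^{1/3}$ have $W$-weight at most $e^{-\Omega(n^{1/3})}g(n)$.

(c) The atypical patterns have $W$-weight at most $2e^{-n^{1/8}}g(n)$.

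**Proof** (a) For $\mu\ge2$ we have $\gamma_\mu-1\le0.57/\mu$. By (3),

$$\sum_\mu(\gamma_\mu-1)b_\mu\le1.57(1-1/e)<0.993.$$

Apply (6) with $F(z)=\exp\sum(\gamma_\mu-1)b_\mu z^\mu$.

(b) For $\alpha=1\pm\delta$, apply Lemma 2 to $\eta=\alpha^{3/2}\gamma$. By Markov's inequality, the corresponding tail has weight at most $\exp((\frac32\alpha(1-\ln\alpha)+o(1))n^{1/3})$. Since $\alpha(1-\ln\alpha)<1$, the claim follows from (1).

(c) Let $r=\lceil n^{1/8}\rceil$ and $P(z)=\sum_{\mu\le6n^{1/5}}\gamma_\mu b_\mu z^\mu$, so that $P(1)=O(n^{1/10})=o(r)$. Marking $r$ symbols of multiplicity at most $6n^{1/5}$ multiplies the generating function by $P(z)^r/r!$. By (6), the patterns with at least $r$ such symbols have weight at most $e(eP(1)/r)^rg(n)\le e^{-r}g(n)$. Part (b) covers $m>2n^{1/3}$. □

## 4 The probability of a shape

We show that $W$ bounds the probability of a shape, and that alphabets of polynomial size suffice for studying shapes.

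**Lemma 4.** For all $n$, all positive integers $\mu_1,\dots,\mu_m$ with sum $n$, and all $p$,

$$M_\mu(p)\le\prod_i\gamma_{\mu_i}(\mu_i/n)^{\mu_i}.$$

**Proof** By continuity, assume that $p$ has finite support, and assume $M_\mu(p)>0$. Draw $A=\{a_1<\dots<a_m\}$ with probability proportional to its term in $M_\mu(p)$. Let $N_a=\mu_i$ if $a=a_i$, and $N_a=0$ if $a\notin A$. Put $t_a=\Pr(a\in A)$ and $n_a=EN_a$, and ignore symbols with $t_a=0$.

Let $h$ be the binary entropy function. Since $\sum n_a=n$,

$$\ln M_\mu(p)=H(A)+\sum_an_a\ln p_a\le\sum_ah(t_a)+\sum_an_a\ln\frac{n_a}n.$$

Jensen's inequality, conditional on $a\in A$, gives

$$\sum_i\mu_i\ln\frac{\mu_i}n=\sum_aE\Big[N_a\ln\frac{N_a}n\Big]\ge\sum_an_a\ln\frac{n_a}{nt_a}.$$

The difference of the two left sides is therefore at most

$$\sum_a\big(h(t_a)+n_a\ln t_a\big)=E\sum_i\Big(\frac{h(t_{a_i})}{t_{a_i}}+\mu_i\ln t_{a_i}\Big).$$

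With $u=1-t_{a_i}$, the $i$th summand equals

$$(\mu_i-1)\ln(1-u)+\frac{u\ln(1/u)}{1-u}\le-(\mu_i-1)u+\sqrt u,$$

because the logarithmic mean of $u$ and $1$ is at least their geometric mean. This is at most $1$ if $\mu_i=1$, and at most $\frac1{4(\mu_i-1)}\le\frac1{2\mu_i}$ otherwise. □

**Lemma 5.** For every $p$ on $[\infty]$ there is a $p'$ on $[n^5]$ whose shape distribution is within total variation $n^{-2}$ of that of $p$. Moreover, every union $y$ of shapes satisfies $\hat p(y)\le2\sup_{p'\text{ on }[n^5]}p'(y)$.

**Proof** For $1\le j<n^4$, single out the symbol at which the distribution function of $p$ first reaches $jn^{-4}$. The remaining symbols form at most $n^4$ intervals $B$, each of mass $p_B\le n^{-4}$. Merge each interval into one symbol and relabel in order to obtain $p'$.

Merging preserves the shape unless some interval receives at least two samples. This has probability at most $n^2\sum p_B^2\le n^{-2}$.

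For $p_B>0$, let $\tilde p=(1-\frac1n)p+\frac1np(\cdot\mid B)$. Every string $x$ with at least two samples in $B$ satisfies $p(x)\le e(np_B)^2\tilde p(x)$. Hence

$$p(y)\le p'(y)+en^2\sum_Bp_B^2\,\hat p(y)\le p'(y)+\tfrac12\hat p(y).$$

Take the supremum over $p$. □

## 5 Random shifts

A *level* is a nonempty set $L$ of patterns with a common number $m$ of symbols. We build complements by partitioning $\Psi^n$ into levels and giving each level its own colors. The color of a string is then a complement, provided that strings with the same dictionary get different colors. Our first coloring loses only a polynomial factor.

**Lemma 6.** For every level $L$, the shapes $[\sigma,\psi]$ with $\psi\in L$ can be colored with $|L|$ colors, bijectively for each $\sigma$, so that

$$\sum_{u\text{ of color }y,\ p(u)\le\tau}p(u)\le\frac2{|L|}+n^8\tau$$

for every color $y$, every $p$ on $[n^5]$, and every $\tau>0$.

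**Proof** Identify $L$ with the integers modulo $|L|$. Give $[\sigma,\psi]$ the color $\psi+S_\sigma$, where the shifts $S_\sigma$ are independent and uniform.

For fixed $y,p,\tau$, the left side $Z$ is a sum of independent variables in $[0,\tau]$, one for each $\sigma$, and $EZ\le1/|L|$. Thus $Ee^{Z/\tau}\le\exp(2/(|L|\tau))$, and

$$\Pr\big(Z>2/|L|+n^7\tau\big)\le e^{-n^7}.$$

The distributions on $[n^5]$ have an $\ell_1$-net of radius $n^{-2n-1}$ and size $\exp(O(n^6\ln n))$. There are at most $n^n$ colors. By the union bound, we can fix shifts for which $Z\le2/|L|+n^7\tau$ for all colors, all net points, and all powers of two $\tau\in[n^{-2n},4]$.

Now let $p$ be arbitrary and $n^{-2n}\le\tau\le1$. The nearest net point $p'$ satisfies $\sum_u|p(u)-p'(u)|\le n^{-2n}\le\tau$. Using $p'$ and a threshold in $[2\tau,4\tau)$ gives $Z\le2/|L|+4n^7\tau+\tau$.

If $\tau<n^{-2n}$, then $Z\le m!\,\tau\le1/|L|$. The case $\tau>1$ is trivial. □

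## 6 Overlaps

For typical patterns we cannot afford a polynomial loss. To avoid it, we bound how many strings or shapes can be likely under the same distribution. We treat two cases together.

- *Finite case*, $k\le k_0:=\exp(n^{1/5})$. A *cell* is a single string, its *key* is its dictionary, and $V=w$.
- *Infinite case*, $k=\infty$. A cell is a shape $[\sigma,\psi]$, its key is $\sigma$, and $V=W$.

Weights of a cell are those of its pattern. In both cases $\hat p(u)\le V(u)$ for every cell $u$, by Lemma 4 in the infinite case. Define the *overlap* of two cells by

$$K(u,v)=\sup_p\sqrt{p(u)p(v)}.$$

**Lemma 7.** Let $L$ be a level of typical patterns on which $V$ varies by a factor of at most 2. For every cell $u$ with pattern in $L$,

$$\sum_vK(u,v)\le\Delta:=e^{1.4n^{1/3}},$$

where $v$ ranges over the cells with pattern in $L$.

**Proof** For integers $i,j\ge0$, not both zero, put

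$$\kappa(i,j)^2=\gamma_{i+j}\frac{((i+j)/2)^{i+j}}{i^ij^j},\qquad\beta(i)=\sum_{j\ge1}b_j\kappa(i,j).$$

Then $\kappa(i,0)\le\sqrt e\,2^{-i/2}$, and Pinsker's inequality gives

$$\kappa(i,j)\le\sqrt{\gamma_{i+j}}\,\exp\Big(-\frac{(i-j)^2}{4(i+j)}\Big).$$

As $i\to\infty$, the terms of $\beta(i)$ with $|j-i|\le i^{3/5}$ are bounded by a Riemann sum tending to $(2\pi)^{-1/2}\int e^{-t^2/8}dt=2$. Each remaining term is $O(\exp(-|j-i|^{1/3}/12))$, so their sum tends to zero. Thus $\beta$ is bounded and $\limsup\beta(i)\le2$.

Let $\mu,\nu$ be the multiplicity vectors of $u,v$. An *alignment* is a pair $(\mu',\nu')$ of vectors of equal length, obtained by inserting zeros into $\mu$ and $\nu$, with no zero in a common position. For shapes, grouping terms by how the two symbol sets interleave gives the quasi-shuffle identity [15]

$$M_\mu M_\nu=\sum_{(\mu',\nu')}M_{\mu'+\nu'}.$$

Lemma 4, at length $2n$, now yields

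$$K(u,v)\le\sqrt{w(u)w(v)}\sum_{(\mu',\nu')}\prod_a\kappa(\mu'_a,\nu'_a).\tag{7}$$

For strings, (7) holds by ordinary maximum likelihood, with only the one alignment given by their actual symbols.

Typical patterns have $W/w=e^{o(n^{1/3})}$. Since $w(u)\le2W(v)$, it follows that $\sqrt{w(u)w(v)}\le e^{o(n^{1/3})}w(v)$. Sum (7) over $v$, using (4) for each vector $\nu$.

Both cells have $m$ symbols, so $\mu'$ and $\nu'$ contain the same number $j$ of zeros. First choose the $j$ entries of $\mu$ that face zeros. Next choose the positions of the zeros in $\mu'$ or, for strings, the $j$ new symbols. This can be done in at most $k_0^j$ ways. Finally sum over the positive entries of $\nu$, dropping the constraint on their total. We obtain

$$\sum_vK(u,v)\le e^{o(n^{1/3})}\prod_{i=1}^m\big(\beta(\mu_i)+k_0\beta(0)\kappa(\mu_i,0)\big).$$

Factors with $\mu_i>6n^{1/5}$ are at most $2+o(1)$. Fewer than $n^{1/8}$ factors remain, and each is $O(k_0)$. Since $\frac18+\frac15<\frac13$ and $m\le2n^{1/3}$, the bound is at most $\exp((2\ln2+o(1))n^{1/3})\le\Delta$. □

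## 7 Worst-case redundancy

We color typical patterns so as to minimize overlap, and use random shifts for the others.

**Theorem 8.** For all sufficiently large $n$,

$$\hat R^*(n,k)\le R_n^-+e^{-n^{1/9}}\quad\text{for every }k\le\exp(n^{1/5}),\qquad\hat R^*(n,\infty)\le R_n^-+1.$$

**Proof** Let $\epsilon=e^{-n^{1/8}}$. Since $n^{-n}\le V\le e^n$, the typical patterns can be split into at most $n^3/\epsilon$ levels, on each of which $V$ varies by a factor of at most $1+\epsilon$.

Fix such a level $L$. It has finitely many cells, exactly $|L|$ for each key. Consider the colorings with $|L|+\lfloor\epsilon|L|\rfloor$ colors in which cells with the same key get different colors. Choose one that minimizes the total overlap of equally colored pairs.

When all other cells are held fixed, a cell $u$ has at least $\epsilon|L|$ permitted colors, including its own. Minimality and Lemma 7 imply

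$$\sum_{v\ne u\text{ of the same color}}K(u,v)\le\frac\Delta{\epsilon|L|}.$$

Given $p$ and a color $y$, let $u$ be the most probable cell of that color. Every other cell $v$ of that color has $p(v)\le\sqrt{p(u)p(v)}\le K(u,v)$. Therefore $\hat p(y)\le\max_LV+\Delta/(\epsilon|L|)$, and the level contributes at most

$$(1+\epsilon)^2V(L)+2\Delta/\epsilon$$

to Shtarkov's sum.

Split the atypical patterns into at most $n^3$ levels according to $m$ and $\lfloor\ln W\rfloor$, and color them by Lemma 6. In the finite case, restrict this coloring to $[k]^n$. By Lemmas 4–6 with $\tau=\max_LW$, each of these levels contributes at most $4+2en^8W(L)$.

Adding the contributions and using Lemma 3(c),

$$e^{\hat R(f)}\le(1+\epsilon)^2V(\Psi^n)+2n^3\Delta\epsilon^{-2}+4n^3+4en^8\epsilon\,g(n).$$

By (1) and Lemma 3(a), the right side is $V(\Psi^n)+O(n^8\epsilon\,g(n))$. In the finite case $V(\Psi^n)=g(n)$, and in the infinite case $V(\Psi^n)\le e^{0.995}g(n)$. □

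Some constant loss in the infinite case is unavoidable.

**Theorem 9.** For all sufficiently large $n$, $\hat R^*(n,\infty)\ge R_n^-+0.01$.

**Proof** Every value of a complement $f$ has $\hat p\ge n^{-n}$, so we may assume that $f$ has finite range. For each $m\le n$, label every $m$-set of symbols by the table of values that $f$ takes on the strings using exactly that set, indexed by shape.

Ramsey's theorem [16] states that a finite labeling of the $m$-subsets of an infinite set is constant on the $m$-subsets of some infinite subset. Applying it $n$ times gives an infinite subalphabet on which $f$ depends only on the shape. Restrict to this subalphabet. As in Lemma 1, the shapes $[\mathrm{id},\psi]$ get distinct values.

Let $\mathcal E$ be the set of patterns whose last two dictionary entries each occur once. For $\psi\in\mathcal E$, give the first $m-2$ symbols their empirical probabilities, and spread the remaining mass $2/n$ evenly over $N$ later symbols. Since $\binom N2(2/nN)^2\to2/n^2$, we get $\hat p([\mathrm{id},\psi])\ge2w(\psi)$. Hence

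$$e^{\hat R(f)}\ge g(n)+w(\mathcal E).$$

To bound $w(\mathcal E)$, draw a pattern of length $n'=n-2$ with probability $w/g(n')$. Its expected number of symbols of multiplicity $\mu$ is $b_\mu c_{n'-\mu}/c_{n'}\le1/e+o(1)$, uniformly in $\mu$. The law is invariant under permutations of the positions, so such a symbol misses the first $\lceil n'/2\rceil$ positions with probability at most $2^{-\mu}$. Thus, with probability at least $1-1/e-o(1)$, every symbol occurs in those positions.

Extend such a pattern to length $n$ by inserting two new symbols after those positions. There are $(1+o(1))n^2/8$ ways to do so. All resulting patterns are distinct and lie in $\mathcal E$, and the weight is multiplied by $(n-2)^{n-2}/n^n\ge e^{-2}n^{-2}$. Since $g(n-2)\sim g(n)$,

$$\frac{w(\mathcal E)}{g(n)}\ge\frac{1-1/e}{8e^2}-o(1)>e^{0.01}-1.\qquad\square$$

## 8 Expected redundancy

In the average case the leading coefficient drops by a factor of exactly $e^{1/3}$. Write $d(N,\lambda)=N\ln(N/\lambda)-N+\lambda$. If symbol $a$ occurs $N_a$ times in $x$, then

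$$\ln\frac{w(x)}{p(x)}=\sum_ad(N_a,np_a).\tag{8}$$

**Theorem 10.** Uniformly for $n\le k\le\infty$, $\ \bar R^*(n,k)=(\frac32e^{-1/3}+o(1))n^{1/3}$.

**Proof** *Lower bound.* Let $m=\lfloor(n/e)^{1/3}\rfloor$. Draw $p$ from the Dirichlet$(\frac12,\dots,\frac12)$ distribution on $[m]$, and draw $X$ from $p$. The law of $X$ is the Krichevsky–Trofimov mixture [17]

$$Q(x)=\frac{\Gamma(m/2)}{\Gamma(n+m/2)}\prod_a\frac{\Gamma(N_a+\frac12)}{\sqrt\pi}.$$

The inequality $\Gamma(N+\frac12)\le\sqrt{2\pi}(N/e)^N$ and Stirling's formula give, for all $x$,

$$\ln\frac{w(x)}{Q(x)}\ge\frac m2\ln\frac{en}m-O(\ln n).$$

We also have

$$d(N,\lambda)\le\min\Big\{\frac{(N-\lambda)^2}\lambda,\ \frac{(N-\lambda)^2}{2\lambda}+\frac{|N-\lambda|^3}{2\lambda^2}\Big\}.$$

So a binomial $N$ of mean $\lambda$ satisfies $E\,d(N,\lambda)\le\min\{1,\frac12+O(\lambda^{-1/2})\}$. Since $np_1\to\infty$ in probability, (8) has mean at most $m/2+o(m)$. It follows that $I(p;X)\ge\frac m2\ln(n/m)-o(m)$.

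Each value of a complement $f$ has at most $m!$ preimages in $[m]^n$. Therefore

$$\bar R(f)\ge I(p;f(X))\ge I(p;X)-\ln m!\ge\frac m2\ln\frac{e^2n}{m^3}-o(m)=\big(\tfrac32-o(1)\big)m.$$

*Upper bound.* It suffices to treat $k=\infty$. Fix $\bar\eta\in(e^{-1/2},1)$, and then $\rho\in(0,1)$ with $(1+\rho)^{-1/2}<\bar\eta^{\,\rho}$. For $N\ge1$ and $\lambda>0$, let

$$\phi(N,\lambda)=\frac{e^{-d(N,\lambda)}}{1-e^{-\lambda}}.$$

We have $\phi\le e$. This is immediate for $\lambda\ge1$, and follows from $d(N,\lambda)\ge d(1,\lambda)$ for $\lambda<1$.

Set $\eta_\mu=3$ for $\mu\le\mu_0$ and $\eta_\mu=\bar\eta$ otherwise. We claim that, for a large enough constant $\mu_0$ and $N$ Poisson with mean $\lambda$,

$$E\big[(\phi(N,\lambda)/\eta_N)^\rho\mid N\ge1\big]\le1\qquad\text{for all }\lambda>0.\tag{9}$$

As $\lambda\to\infty$, $2d(N,\lambda)$ converges in law to a squared standard normal, so $E[\phi^\rho\mid N\ge1]\to(1+\rho)^{-1/2}$. This proves (9) for $\lambda\ge\lambda_0$, with $\lambda_0$ independent of $\mu_0$. For $\lambda<\lambda_0$, the left side is at most $(e/3)^\rho+(e/\bar\eta)^\rho\Pr(N>\mu_0\mid N\ge1)$, which is uniformly below 1 for large $\mu_0$.

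Split $\Psi^n$ into at most $n^3$ levels according to $m$ and $\lfloor\ln w_\eta\rfloor$, and color them by Lemma 6. Assign each color of level $L$ the probability $q=1/(n^3|L|)$. These probabilities sum to at most 1.

First let $p$ be supported on $[n^5]$. Let $U$, $L$ and $Y$ be the shape, level and color of the sample $X$, and let $J=\min\{\lfloor-\ln p(U)\rfloor,n^2\}$. Then

$$p(U)\le e^{-J}\le e\,p(U)+1/|L|.$$

By Lemma 6, the observed value of $(Y,J)$ has probability at most $n^9(1/|L|+p(U))$. Also $H(Y)\ge H(Y,J)-O(\ln n)$ and $|L|\le e\,w_\eta(\Psi^n)/w_\eta(X)$. Hence

$$E\ln\frac{p(Y)}{q(Y)}\le\ln\big(1+e\,w_\eta(\Psi^n)\big)+E\ln\Big(1+\frac{p(U)}{w_\eta(X)}\Big)+O(\ln n).\tag{10}$$

To bound the middle term, put $\lambda_a=np_a$ and let $A$ be the set of symbols in $X$. Define a distribution on sets by $\pi(A)=\prod_{a\in A}(1-e^{-\lambda_a})\prod_{a\notin A}e^{-\lambda_a}$. By (8), $p(U)/w_\eta(X)=T_1T_2$, where

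$$T_1=\frac{p(U)\pi(A)}{p(X)},\qquad T_2=\prod_{a\in A}\frac{\phi(N_a,\lambda_a)}{\eta_{N_a}}.$$

Since $(U,A)$ determines $X$, we have $ET_1\le1$. The counts $N_a$ are independent Poisson variables conditioned on having sum $n$, an event of probability $b_n$. So (9) gives $ET_2^\rho\le1/b_n$. By Jensen's inequality, the middle term of (10) is at most

$$\ln2+\rho^{-1}\ln(1+1/b_n)=O(\ln n).$$

For general $p$, pass to the distribution $p'$ of Lemma 5. The color takes at most $n^n$ values and $\ln(1/q)=O(n\ln n)$. By Fano's inequality, a change of $n^{-2}$ in total variation changes the left side of (10) by $O(1)$.

Lemma 2 now gives $\bar R^*(n,\infty)\le(\frac32\bar\eta^{2/3}+o(1))n^{1/3}$. Let $\bar\eta$ decrease to $e^{-1/2}$. □

## 9 Sequential complements

A sequential complement that came close to (1) would nearly reveal the sorted multiplicities. Many multiplicities lie close together, and exchanging the corresponding symbols would then raise the maximum probability. We first count these close pairs.

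Let $B_j=\{\mu\ge1:j/4\le\sqrt\mu<(j+1)/4\}$. Let $C(\psi)$ be the number of $j$ for which at least two symbols of $\psi$ have multiplicity in $B_j$.

**Lemma 11.** For large $t$, $\ \ln\sum_{\psi\in\Psi^t}w(\psi)e^{-C(\psi)}\le1.49\,t^{1/3}$.

**Proof** Put $\omega_j=\sum_{\mu\in B_j}b_\mu z^\mu$. As in (5), $b_t$ times the sum is the coefficient of $z^t$ in

$$\prod_j\big(1+\omega_j+e^{-1}(e^{\omega_j}-1-\omega_j)\big).$$

Take $z=\exp(-t^{-2/3}/2)$. The $j$th factor is at most $e^{\omega_j}$, and $\sum\omega_j\le t^{1/3}$ by (3).

As $j\to\infty$, $\sum_{\mu\in B_j}b_\mu\to1/(2\sqrt{2\pi})$. Also $z^\mu\ge e^{-1/2}$ for $\mu\le t^{2/3}$. So $\omega_j\ge0.1$ for at least $4t^{1/3}-O(1)$ indices. For these, the factor equals

$$e^{\omega_j}\big(1-(1-e^{-1})\Pr(\mathrm{Poisson}(\omega_j)\ge2)\big)\le e^{\omega_j-0.0029}.$$

The logarithm of the sum is thus at most $(1.5-0.0116)t^{1/3}+O(\ln t)$. □

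**Theorem 12.** There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and all $n\le k\le\infty$, every sequential complement $f$ satisfies

$$\hat R(f)\ge\big(\tfrac32+c\big)n^{1/3}.$$

**Proof** We do not optimize $c$. Let $\xi=4\cdot10^{-5}$, and suppose that $\hat R(f)\le(\frac32+\xi^2)n^{1/3}$.

*A random string.* Let $n_0=\lceil e^{-\xi}n\rceil$. Let $g(n_0,m)$ be the contribution to $g(n_0)$ of the patterns with $m$ symbols, and choose $m$ to maximize it. Then $g(n_0,m)\ge g(n_0)/n_0$, so $m\sim n_0^{1/3}$ by Lemma 3(b).

Draw $X^{n_0}$ from the strings in $[m]^{n_0}$ that use all $m$ symbols, with probability proportional to $w$. For $t\ge n_0$, continue as in a Pólya urn: $X_{t+1}=a$ with probability $N_a/t$, where $N_a$ is the count of $a$ in $X^t$. Write $Y^n=f(X^n)$ and $\Psi_t=\Psi(X^t)$. The dictionary $D$ is complete at time $n_0$. By symmetry it is uniform over the $m!$ orders and independent of $\Psi_t$.

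Let $F_t=H(\Psi_t)+E\ln w(X^t)$. Then $F_{n_0}=\ln g(n_0,m)$, and

$$\begin{aligned}F_{t+1}-F_t&=\frac1tE\sum_aN_a(N_a+1)\ln\Big(1+\frac1{N_a}\Big)-(t+1)\ln\Big(1+\frac1t\Big)\\&\ge\frac1t\Big(\frac m2-1-E\sum_a\frac1{4N_a}\Big),\end{aligned}$$

using $\ln(1+1/N)\ge2/(2N+1)$.

The last expectation is nonincreasing in $t$. At $t=n_0$ it is at most $E\ln(W/w)\le\ln(en_0)$, by Jensen's inequality and Lemma 3(a). Summing the increments gives

$$F_t\ge\tfrac32n_0^{1/3}\big(1+\tfrac13\ln(t/n_0)\big)-o(n^{1/3}).$$

Since $e^{-u}(1+u)\ge1-u^2$ for $u\ge0$, and $\ln(t/n_0)\le\xi$,

$$F_t\ge\tfrac32t^{1/3}-\xi^2n^{1/3}\qquad(n_0\le t\le n).\tag{11}$$

*The output reveals the multiplicities.* Because $(D,Y^n)$ and $X^n$ determine each other, $H(Y^n)=H(\Psi_n)+I(D;Y^n)$. By (2) and $\hat p(Y^n)\ge w(X^n)$,

$$\hat R(f)\ge F_n+I(D;Y^n).$$

Hence $I(D;Y^n)\le2\xi^2n^{1/3}$. Since $\sum_{t=n_0}^{n-1}1/t\to\xi$, the chain rule gives a time $t\in[n_0,n)$ with

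$$t\,I(X^t;Y_{t+1}\mid Y^t)=t\,I(D;Y_{t+1}\mid Y^t)\le3\xi n^{1/3}.$$

The equality holds because $f$ is sequential. Fix this $t$.

Let $\mu_1\ge\dots\ge\mu_m$ be the multiplicities in $X^t$, and let $\lambda_j=E[\mu_j\mid Y^t]$. Let $r_1\ge r_2\ge\cdots$ be the conditional probabilities of the values of $Y_{t+1}$ given $Y^t$.

Given $X^t$, the $m$ possible next symbols produce distinct outputs. The rearrangement inequality therefore gives

$$t\,I(X^t;Y_{t+1}\mid Y^t)\ge E\sum_{j=1}^m\mu_j\ln\frac{\mu_j}{tr_j}.$$

Since $\sum\lambda_j=t$, we have $\sum\lambda_j\ln(tr_j)\le\sum\lambda_j\ln\lambda_j$. Relative entropy also dominates squared Hellinger distance. Thus

$$E\sum_j\big(\sqrt{\mu_j}-\sqrt{\lambda_j}\big)^2\le\Lambda:=E\sum_j\mu_j\ln\frac{\mu_j}{\lambda_j}\le3\xi n^{1/3}.\tag{12}$$

*Close pairs.* By (2), (11) and Lemma 11,

$$E\,C(\Psi_t)\ge0.01\,t^{1/3}-\xi^2n^{1/3}.\tag{13}$$

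As a function of $y=Y^t$, choose a largest family of disjoint pairs $\{i,j\}$ with $|\sqrt{\lambda_i}-\sqrt{\lambda_j}|\le\frac12$, and let $C'$ be its size. By (12), on average at most $64\Lambda$ indices have $|\sqrt{\mu_j}-\sqrt{\lambda_j}|>\frac18$. So $EC'\ge EC(\Psi_t)-64\Lambda$.

Obtain $\lambda'$ from $\lambda$ by averaging within each chosen pair, and let $p_y=\lambda'/t$, a distribution on $[m]$. Exchanging paired symbols shows that the pattern has probability

$$p_y(\Psi_t)\ge2^{C'}\prod_j(\lambda'_j/t)^{\mu_j}.$$

A pair with values $a,b$ contributes at most

$$\frac{(a-b)^2}{a+b}\le2(\sqrt a-\sqrt b)^2\le\frac12$$

to $\sum\lambda_j\ln(\lambda_j/\lambda_j')$. Conditioning on $Y^t$, we obtain

$$E\ln\frac{p_{Y^t}(\Psi_t)}{w(X^t)}\ge\big(\ln2-\tfrac12\big)EC'-\Lambda\ge\tfrac16EC(\Psi_t)-12\Lambda.\tag{14}$$

*Return to Shtarkov's sum.* Replacing $Y^n$ by its prefix $Y^t$ cannot increase the sum. Bound each $\hat p(y)$ from below by the average probability of $y$ under the $m!$ relabelings of $p_y$. This gives

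$$e^{\hat R(f)}\ge\frac1{m!}\sum_xp_{y(x)}(\Psi(x)),$$

where $x$ ranges over the strings in $[m]^t$ that use every symbol, and $y(x)$ is the output on $x$.

Apply (2) to $X^t$, whose entropy is $H(\Psi_t)+\ln m!$. With (11)–(14) and $t\ge e^{-\xi}n$,

$$\hat R(f)\ge F_t+\tfrac16EC(\Psi_t)-12\Lambda\ge\big(\tfrac32+\tfrac1{600}-37\xi\big)n^{1/3}.$$

Since $\frac1{600}-37\xi>\xi^2$, this contradicts our supposition. The theorem holds with $c=\xi^2$. □

The pattern is sequential, so Theorems 8 and 12 give the following.

**Corollary 13.** For all sufficiently large $n$, the worst-case redundancy of i.i.d. patterns over an infinite alphabet is at least $(\frac32+c)n^{1/3}$. It exceeds $\hat R^*(n,\infty)$ by $\Omega(n^{1/3})$. □
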